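# Square-Root Regret for Distributed Online Control of Unknown Systems with a Common Adversarial Disturbance and Private Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $m\ge2$ agents that control identical unknown plants. Every plant receives the same obliviously chosen adversarial disturbance, plus bounded random noise that is independent and identically distributed across agents. Each agent sees only its own part of a time-varying network cost. For controllable linear plants with a known stabilizing controller and general convex costs, Chang and Shahrampour obtained $\tilde O(T^{2/3})$ regret without private noise. We give a polynomial-time algorithm under which every agent has regret $\tilde O(\sqrt{\Delta T})$ with high probability, where $\Delta$ is the network diameter. The algorithm relays messages along a spanning tree, and its rate is optimal up to logarithms on path networks. We also prove $\tilde O(\sqrt T)$ expected regret for incrementally stable nonlinear plants that are linear in the unknown parameters. This second result allows bounded nonconvex Lipschitz costs and has logarithmic dependence on the size of a finite policy class, but its algorithm is not efficient.

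## I. Introduction

Online control asks a controller to perform almost as well as the best fixed policy, although the costs and disturbances are not known in advance. The shortfall over $T$ rounds is the *regret*. For a known linear system it is $\tilde O(\sqrt T)$ [2].

The problem is harder when three difficulties occur together: (I) the costs are general convex functions, (II) the disturbances are adversarial, and (III) the dynamics are unknown. The rate $\sqrt T$ is available once the costs are strongly convex [4], [5], the disturbances are stochastic [6], or the dynamics are known [2]. With all three difficulties, the best published rate that we know of is $T^{2/3}$ [3].

Chang and Shahrampour [1] posed this problem for a network of identical plants driven by one disturbance sequence, and showed that the network can match the single-plant rate $T^{2/3}$. We ask whether the network can do better than that rate.

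Their model suggests that it can, because the common disturbance cancels when two trajectories are subtracted. If the plants are exact replicas, the difference identifies the dynamics exactly, but any private noise destroys this argument. With noise, the agents learn only in directions where their trajectories differ, and making them differ is costly. Exploring for $T_0$ rounds again gives the trade-off $T_0+T/\sqrt{T_0}$. We show how to avoid it. Our contributions are as follows.

1. **Linear plants.** Under the system and cost assumptions of [1], with an oblivious adversary and private noise, every agent in a connected network of at least two agents can achieve regret $\tilde O(\sqrt{\Delta T})$ with high probability, in polynomial time (Theorem 1). The noise covariance may be singular or zero. Path networks require this rate (Proposition 2). We relay messages through a coordinator, whereas [1] uses gossip averaging.

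2. **An optimization tool.** We construct an online convex optimization routine that outputs a center and a short list of probes (Lemma 5). Unless some probe is informative about the plant, the center has low regret even after being charged for the model error, and every probe is almost as cheap as the center.

3. **Nonlinear plants.** Suppose the dynamics are linear in unknown parameters, every candidate closed loop is incrementally stable, and slow switching keeps the state bounded. For bounded Lipschitz costs and $N$ policies, we obtain expected regret $\tilde O(\sqrt{\Delta T\log N})$ without convexity (Theorem 3).

## II. Related Literature

**Online Control of Unknown Systems:** Disturbance feedback controllers (DFC) were used for regret minimization in [2], and with estimated disturbances in [3]. We use both ideas. The closest algorithm to ours is that of Cassel, Cohen and Koren [6], who treat stochastic disturbances by splitting an optimistic objective into a few convex pieces. We borrow this splitting. Their bonus relies on the stationary law of the disturbance. Ours must follow adversarial data and is centered at another agent's changing policy. For nonlinear plants that are linear in their parameters, [10] gives $\sqrt T$ regret with resets and Gaussian noise.

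**Distributed Online Control:** Besides [1], a $\tilde O(T^{2/3})$ bound is known for unknown systems with quadratic costs and Gaussian noise [7]. Spectral controllers for known systems are studied in [8]. Proposition 2 adapts the delay argument used for decentralized online optimization in [9].

**Learning from Differences:** Kirschner and Krause [11] remove a common bias in Bayesian optimization by comparing two evaluations. Their objective is fixed and has no dynamics. Our confidence sets and determinant counting come from [12].

**Online Optimization:** Our center is a fixed point of the kind used in [13], and Lemma 4 is in the spirit of online Lewis weights [14]. With bandit feedback, switching costs force regret $\tilde\Omega(T^{2/3})$ [15]. Shi, Lin and Jiao [16] avoid this by holding a second arm at no cost. Gan [17] cancels correlations within a block by taking detours when observed losses are large. Lemma 11 is a one-switch version of that idea.

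## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_1$ | Euclidean or spectral norm, Frobenius norm, $\ell_1$ norm |
| $\lVert z\rVert_{V^{-1}}$ | $(z^\top V^{-1}z)^{1/2}$ |
| $\mathrm{Proj}_{\mathcal X}$ | Euclidean projection onto $\mathcal X$ |
| $\tilde O$ | Hides polynomials in $\log(mT)$ and in the plant and cost parameters |

### B. Dynamical System and Cost Model

Agent $i\in[m]$ has state $x_{i,t}\in\mathbb R^{d_1}$ and input $u_{i,t}\in\mathbb R^{d_2}$, with $x_{i,1}=0$. In Section IV,
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_t+e_{i,t},\tag{1}$$
where $(A,B)$ is unknown. Section V replaces the linear part by a nonlinear one.

In round $t$, agent $i$ observes its state, acts, learns its local cost function $c_{i,t}$, and exchanges messages with its neighbors. The network cost is $c_t=\frac1m\sum_i c_{i,t}$. To compare with [1], which uses the sum, multiply our bounds by $m$.

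**Assumption 1.** The disturbances $w_t$ and the costs are fixed in advance. The vectors $e_{i,t}$ are independent over $(i,t)$, and their unknown law may depend on $t$ but not on $i$. Also $\|w_t\|,\|e_{i,t}\|\le W$.

The model of [1] has $e_{i,t}=0$.

**Centralized Benchmark and Individual Regret:** Let $J_T(\pi)=\mathbb E\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi)$ be the cost of running policy $\pi$ on one plant, averaged over its private noise. For a policy class $\Pi$,
$$\mathrm{Regret}_T^j=\sum_{t=1}^Tc_t(x_{j,t},u_{j,t})-\inf_{\pi\in\Pi}J_T(\pi).$$

**Network Structure:** The communication graph is known, undirected and connected, with diameter $\Delta$. Messages are real vectors and cross one edge per round. We label the agents so that 1 and 2 are neighbors.

### C. Strong Stability and Strong Controllability

We use the definitions in [1], with $\kappa\ge1$ and $0<\gamma\le1$.

**Definition 1.** The policy $u=-Kx$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and $A-BK=XYX^{-1}$ for some $X,Y$ with $\|Y\|\le1-\gamma$ and $\|X\|,\|X^{-1}\|\le\kappa$. The class of these policies is $\mathcal K$.

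**Definition 2.** A pair $(A',B)$ is $(q,\kappa)$-strongly controllable if $C_q=[B,A'B,\dots,A'^{\,q-1}B]$ satisfies $C_qC_q^\top\succeq I/\kappa$.

### D. Disturbance Feedback Controller

Given a stabilizing $K$, write
$$u=-Kx+v,\qquad z=(x,v)\in\mathbb R^d,\qquad d=d_1+d_2,\qquad \Theta=[A-BK,\ B].$$
We abbreviate $c_t(x,-Kx+v)$ to $c_t(z)$. All signals are zero for $t\le0$.

An estimate $\hat\Theta=[\hat A,\hat B]$ defines the residuals $r_{i,t}=x_{i,t}-\hat\Theta z_{i,t-1}$. Whenever the estimate changes, past residuals are recomputed with it. The DFC with parameter $M$ applies $v_{i,t}=\sum_{l=0}^{H-1}M^{[l]}r_{i,t-l}$, where $M$ lies in
$$\mathcal M=\{M:\|M^{[l]}\|\le2\kappa^3(1-\gamma/2)^l,\ 0\le l<H\}\subset\mathbb R^p,\qquad p=Hd_1d_2 .$$

The *surrogate* $\hat z^M_t=(\hat x_t^M,\hat v_t^M)$ replays agent 1's residuals in the estimated model:
$$\hat x^M_t=\hat\Theta\hat z^M_{t-1}+r_{1,t},\qquad \hat v_t^M=\sum_{l=0}^{H-1}M^{[l]}r_{1,t-l}.$$
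It is affine in $M$.

## IV. Distributed Online Control with Unknown Linear Dynamics

Put $\psi_t=z_{2,t}-z_{1,t}$. Subtracting two copies of (1) gives
$$x_{2,t+1}-x_{1,t+1}=\Theta\psi_t+(e_{2,t}-e_{1,t}).\tag{2}$$
We estimate $\Theta$ by ridge regression:
$$V=I+\sum_t\psi_t\psi_t^\top,\qquad \hat\Theta=\sum_t(x_{2,t+1}-x_{1,t+1})\psi_t^\top V^{-1}.\tag{3}$$
Define a convex loss $f_t$ and a matrix $\Phi_t\in\mathbb R^{d\times p}$ by
$$f_t(M)=c_t(\hat z_t^M),\qquad \Phi_t(M-M')=V^{-1/2}(\hat z^M_t-\hat z_t^{M'}).\tag{4}$$

Suppose agent 1 uses the parameter $\bar M_t$. We will show that $\sum_t\|\Phi_t(M-\bar M_t)\|_1$ has two roles. It bounds the error of the surrogate for $M$, and it measures what agent 2 would learn by using $M$. Algorithm 1 searches for cheap parameters that make this sum large.

> **Algorithm 1: Online Convex Optimization with Probes**
>
> **Require:** step size $\eta$, delay $\tau$, weight $\alpha$.
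>
> **Initialize:** Let $n=2(p+1)$. Let $b_0=0$, and let $b_1,\dots,b_n$ be the standard basis vectors of $\mathbb R^{p+1}$ and their negatives. Let $\Xi_0=\mathcal M\times\{1\}$, and for $k\ge1$ let $\Xi_k=\{(\lambda M,\lambda):M\in\mathcal M,\ 0\le\lambda\le1\}$. Start with $\xi^k=(0,1)$ for all $k$, and $Q=I_{p+1}$.
>
> **In each round $t$:**
>
> 1. Write $\xi^k_t=(Y_t^k,\lambda_t^k)$. Output the center and the probes
> $$\bar M_t=\frac{\sum_{k=0}^nY^k_t}{\sum_{k=0}^n\lambda_t^k},\qquad P_t^k=\bar M_t+D_t\xi^k_t,\qquad\text{where } D_t(Y,\lambda)=Y-\lambda\bar M_t .$$
> 2. For each nonzero row $\varphi^\top$ of $\Phi_tD_t$ in turn, set $Q\leftarrow Q+y\varphi^\top$ with $y=Q^{-\top}\varphi/\|Q^{-\top}\varphi\|$. Call the result $Q_t$.
> 3. For each $k$, let $g^k_t$ be a subgradient at $\xi_t^k$ of
> $$\ell_t^k(\xi)=f_t(\bar M_t+D_t\xi)-\alpha\, b_k^\top(Q_t-Q_{t-1})\xi .$$
> 4. Set $\xi^k_{t+1}=\mathrm{Proj}_{\Xi_k}(\xi_t^k-\eta g^k_{t+1-\tau})$. Subgradients from before the start are zero.

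> **Algorithm 2: Distributed DFC with One Probing Agent**
>
> **Require:** memory $H$, amplitude $a$, threshold $h$, weight $\alpha$. Set $\tau=3\Delta+H$ and $\eta=1/\sqrt{\tau T}$.
>
> 1. **Warm-up.** For $l\in[d_2]$, agent 2 sets $v$ to $a$ times the $l$-th basis vector in round $(l-1)H+1$. All other inputs $v$ before the first epoch are zero. Round $d_2H$ counts as an alarm.
> 2. **New epoch.** After an alarm in round $\sigma$, agent 1 computes (3) from rounds $t\le\sigma$ and draws $k\in[n]$ uniformly. A new epoch, with a fresh run of Algorithm 1 on the data (4), starts in round $\sigma+\tau+1$.
> 3. **Control.** Each agent runs the DFC on its own residuals. Agent 2 uses $M_{2,t}=P_t^k$, and every other agent uses $M_{i,t}=\bar M_t$.
> 4. **Alarm.** The epoch's alarm occurs in the first round at which $\sum_t\|\Phi_t(P^{k'}_t-\bar M_t)\|_1\ge h$ for some $k'\in[n]$. The sum runs over the epoch so far. The least such $k'$ is the *alarm index*.

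**Remark 1.** Agent 1 runs Algorithm 1. It sends the points $\hat z_t^{P_t^k}$ down a breadth-first tree, and the local subgradients are summed on the way back. It then broadcasts the new parameters. The whole exchange takes at most $3\Delta$ rounds. Messages have size $\mathrm{poly}(d,H)$, and no cost function is transmitted.

The next two assumptions are those of [1]. The bounds in Assumptions 1–3 are known, and $W,G_c\ge1$.

**Assumption 2.** We have $\|A\|,\|B\|\le\kappa$. The agents know some $K\in\mathcal K$, and $(A-BK,B)$ is $(q,\kappa)$-strongly controllable.

**Assumption 3.** Each $c_{i,t}$ is convex. For every $D\ge1$, its subgradients have norm at most $G_cD$ when $\|x\|,\|u\|\le D$.

**Theorem 1.** *Let $m\ge2$, $T\ge2$ and $\delta\in(0,1)$, and suppose Assumptions 1–3 hold. There are choices of $H,a,h,\alpha$, depending only on $m,T,\delta$, the dimensions and the known bounds, for which Algorithm 2 has the following guarantee against $\mathcal K$. With probability at least $1-\delta$, for every $j\in[m]$,*
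$$\mathrm{Regret}^j_T\le \mathrm{poly}\big(\kappa,\gamma^{-1},W,G_c,q,d,\log(mT/\delta)\big)\,\sqrt{\Delta T}.$$
*The algorithm runs in polynomial time given subgradient oracles for the local costs.*

The proof has three parts. **(i) Model error:** the surrogate is wrong only to the extent that it departs from agent 1's trajectory in poorly estimated directions. **(ii) Regret in an epoch:** until the alarm, Algorithm 1 pays for this error and keeps every probe cheap. **(iii) Number of epochs:** the alarm index does not depend on which probe agent 2 is using. The two agree with probability $1/n$, and when they agree, $\det V$ doubles.

**Proposition 2.** *On a path of $m\ge2$ agents with $T\ge m$, there is a known scalar system satisfying Assumptions 1 and 2 with the following property. Any nonnegative regret bound for an end agent that holds with probability $1-1/T$ for all convex 1-Lipschitz costs is at least $\sqrt{\Delta T}/12-3$.*

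## V. Distributed Online Control with Unknown Nonlinear Dynamics

Now consider
$$x_{i,t+1}=\Theta\,\phi(x_{i,t},u_{i,t})+w_t+e_{i,t}.\tag{5}$$
Here $\phi$ is a known continuous map into $\mathbb R^d$, and $\Theta$ belongs to a known compact set $\mathcal S$. The class $\Pi$ consists of $N\ge2$ continuous state-feedback policies. Write $\phi^\pi(x)=\phi(x,\pi(x))$. Equation (2) now holds with $\psi_t=\phi(x_{2,t},u_{2,t})-\phi(x_{1,t},u_{1,t})$.

Without convexity we cannot average policies, so the agents sample policies and hold them for long episodes. Long episodes make the second-order term of exponential weights large. Each agent offsets this term by changing policy once, when it has spent a random budget. In this section the agents share a random seed.

> **Algorithm 3: Optimistic Replay**
>
> **Require:** episode length $L$, delay $\tau$, radius $\beta$. Let $\mu$ be uniform on $\Pi$.
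>
> Each episode has $L$ active rounds, starting at some round $s$, followed by $\tau$ waiting rounds.
>
> 1. Compute (3) from the active rounds of earlier clean episodes. Set $\mathcal C=\{\Theta'\in\mathcal S:\|(\Theta'-\hat\Theta)V^{1/2}\|\le\beta\}$.
> 2. Independently draw $U\sim\mathrm{Unif}[0,2L]$ and $\pi_j,\pi_j'\sim\mu$ for each $j$. The episode is *clean* if $U\ge L$.
> 3. In active round $k$, agent $j$ follows $\pi_j$ if its network cost over the first $k-\tau$ active rounds is at most $U$. Otherwise it follows $\pi'_j$. It keeps its last policy during the waiting rounds.
> 4. If the episode is clean, then for each $\pi\in\Pi$ and $\Theta'\in\mathcal C$ simulate
> $$\hat x_s=x_{1,s},\qquad \hat x_{t+1}=x_{1,t+1}+\Theta'\big(\phi^\pi(\hat x_t)-\phi(x_{1,t},u_{1,t})\big).$$
> Agent $i$ broadcasts $\tilde F_i(\pi)=\min_{\Theta'\in\mathcal C}\sum_{t=s}^{s+L-1}c_{i,t}(\hat x_t,\pi(\hat x_t))$, or $0$ if $\mathcal C$ is empty. With $\tilde F=\frac1m\sum_i\tilde F_i$, update $\mu(\pi)\propto\mu(\pi)e^{-\tilde F(\pi)/(12L)}$.

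Broadcasting states and returning cost values takes $2\Delta$ rounds, so the algorithm can be implemented when $\tau\ge2\Delta$.

**Assumption 4.** There is a known $\Lambda\ge\max(1,W)$ with the following properties.

(a) Every $\Theta'\in\mathcal S$ has $\|\Theta'\|_F\le\Lambda$. The costs take values in $[0,1]$, and $x\mapsto c_{i,t}(x,\pi(x))$ is $\Lambda$-Lipschitz for every $\pi\in\Pi$.

(b) For every $\Theta'\in\mathcal S$ and $\pi\in\Pi$, any two sequences $x_{t+1}=\Theta'\phi^\pi(x_t)+o_t$ and $x'_{t+1}=\Theta'\phi^\pi(x'_t)+o'_t$ satisfy
$$\sum_{t=s}^{s'}\|x_t-x_t'\|\le\Lambda\Big(\|x_s-x_s'\|+\sum_{t=s}^{s'-1}\|o_t-o'_t\|\Big).$$

(c) If the true plant follows policies in $\Pi$ and holds each for at least $\Lambda$ rounds before switching, then $\|x_t\|,\|\phi(x_t,u_t)\|\le\Lambda$.

For example, (b) and (c) hold for a suitable $\Lambda$ if $\phi$ is bounded and every $\Theta'\phi^\pi$ is a $(1-\gamma)$-contraction.

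**Theorem 3.** *Let $m\ge2$, and suppose the plant (5) satisfies Assumptions 1 and 4. Put*
$$\Gamma=d\log(1+4\Lambda^2T)+2\log(d_1T),\qquad \tau=2\Delta+\lceil2\Lambda^3\rceil .$$
*Run Algorithm 3 with $\beta=3\Lambda\sqrt{d_1\Gamma}$ and $L=\lceil\sqrt{\tau T/(\log N+\Gamma)}\rceil$. Then every agent $j$ satisfies*
$$\mathbb E\,\mathrm{Regret}_T^j=O\Big(\sqrt{\tau T(\log N+\Gamma)}+\Lambda^3\Gamma\sqrt{d_1T}\Big),$$
*with an absolute constant.*

Theorem 3 needs neither controllability nor persistent excitation. Its algorithm enumerates $\Pi$ and solves nonconvex problems over $\mathcal C$, so we make no efficiency claim for it.

## Conclusion

Two plants that share an oblivious adversarial disturbance suffice for $\tilde O(\sqrt T)$ regret with unknown dynamics, even when each has its own random noise. We proved this with an efficient algorithm for linear plants under the assumptions of [1], and with an inefficient one for incrementally stable nonlinear plants that are linear in their parameters. We did not optimize the dependence on dimension. Partial observation with private noise, and a version based only on gossip, are left for future work.

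## VI. Supplementary

In Sections A–D, $C$ denotes a quantity bounded by a fixed polynomial in the arguments listed in Theorem 1. It may change from line to line. It never depends on $\Delta$ or on the threshold $h$. We fix the parameters in the order $H,a,\alpha,h$.

### A. Online Convex Optimization with Probes

**Lemma 4.** *Start from $Q=I$ and apply the update in step 2 of Algorithm 1 to a sequence of vectors $\varphi$. The final matrix satisfies, for every $\xi$,*
$$\sum|\varphi^\top\xi|\le\sqrt{\log\det Q}\;\|Q\xi\| .$$

*Proof.* Consider one update $Q_+=Q+y\varphi^\top$, and put $g=\|Q^{-\top}\varphi\|$. Since $\|y\|=1$ and $Q^\top y=\varphi/g$,
$$Q_+^\top Q_+=Q^\top Q+(1+2/g)\varphi\varphi^\top,\qquad \det Q_+=(1+g)\det Q .$$
In particular, $Q$ stays invertible. By Cauchy–Schwarz and $g/(g+2)\le\log(1+g)$,
$$\Big(\sum|\varphi^\top\xi|\Big)^2\le\sum\frac{g}{g+2}\cdot\sum\Big(1+\frac2g\Big)(\varphi^\top\xi)^2\le\log\det Q\cdot\|Q\xi\|^2.\qquad\blacksquare$$

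For a sequence $P=(P_t)$ in $\mathcal M$, write
$$\mathcal I(P)=\sum_t\|\Phi_t(P_t-\bar M_t)\|_1 .$$
A fixed $M$ is treated as a constant sequence.

**Lemma 5.** *Suppose $G\ge1$ bounds the norms of the points of $\mathcal M$, of the subgradients of the convex functions $f_t$ on $\mathcal M$, and of the rows of $\Phi_t$. Let $\zeta\ge1$, with $G,\zeta\le C$. Run Algorithm 1 for at most $T$ rounds with*
$$\eta=1/\sqrt{\tau T},\qquad \alpha=2\zeta(p+1)\sqrt{\log(1+2G^2dT)} .$$
*The center and probes lie in $\mathcal M$ and move by at most $C\eta$ per round. With $\mathcal I_{\max}=\max_{k\in[n]}\mathcal I(P^k)$, every $k\in[n]$ and $M\in\mathcal M$ satisfy*
$$\sum_t[f_t(P_t^k)-f_t(\bar M_t)]\le C(\sqrt{\tau T}+\mathcal I_{\max}),\tag{6}$$
$$\sum_t[f_t(\bar M_t)-f_t(M)]+\zeta\,\mathcal I(M)\le C(\sqrt{\tau T}+\mathcal I_{\max}).\tag{7}$$
*These bounds are deterministic, so the data may depend on earlier outputs.*

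*Proof.* The center is a convex combination of points of $\mathcal M$. So is $\bar M_t+D_t(\lambda M,\lambda)=(1-\lambda)\bar M_t+\lambda M$.

The rows of $\Phi_tD_t$ have norm at most $2G^2$, so $\|g_t^k\|\le C$ and each $\xi_t^k$ moves by at most $C\eta$. The denominator of $\bar M_t$ is at least $\lambda_t^0=1$. Hence the center and the probes also move by at most $C\eta$.

The update reads $\xi^k_{t+\tau}=\mathrm{Proj}_{\Xi_k}(\xi^k_{t+\tau-1}-\eta g^k_t)$. We continue it past the last round for the analysis. Telescoping squared distances gives $\sum_t\langle g_t^k,\xi^k_{t+\tau-1}-\xi\rangle\le C/\eta+C\eta T$ for $\xi\in\Xi_k$. Since $\|\xi^k_{t+\tau-1}-\xi_t^k\|\le C\eta\tau$, convexity yields
$$\sum_t[\ell^k_t(\xi_t^k)-\ell_t^k(\xi)]\le\mathcal R:=C\sqrt{\tau T}.\tag{8}$$

Let $X_k=\sum_t[f_t(P^k_t)-f_t(\bar M_t)]$ and $X=\sum_t[f_t(\bar M_t)-f_t(M)]$. Each vector $y$ has unit norm, so
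$$|b_k^\top(Q_t-Q_{t-1})\xi^k_t|\le\|\Phi_t(P_t^k-\bar M_t)\|_1 .$$
Taking $\xi=0$ in (8) gives $X_k\le\mathcal R+\alpha\mathcal I_{\max}$ for $k\ge1$. This is (6).

Now let $\xi^*=(M,1)$. The final matrix $Q$ has norm at most $1+2G^2dT$, so $\log\det Q\le(p+1)\log(1+2G^2dT)$. Choose $k^*\in[n]$ with $b_{k^*}^\top Q\xi^*\ge\|Q\xi^*\|/\sqrt{p+1}$. Lemma 4 gives
$$\alpha\, b_{k^*}^\top(Q-I)\xi^*\ge2\zeta\mathcal I(M)-\alpha G .$$
Applying (8) with $\xi^*$ to the indices $0$ and $k^*$, we get
$$X_0\le\mathcal R-X,\qquad X_{k^*}\le\mathcal R+\alpha\mathcal I_{\max}+\alpha G-X-2\zeta\mathcal I(M).$$

The center is the average of $P_t^0,\dots,P_t^n$, so $\sum_{k=0}^nX_k\ge0$ by Jensen's inequality. Adding the upper bounds on all the $X_k$ gives
$$2X+2\zeta\mathcal I(M)\le(n+1)\mathcal R+n\alpha\mathcal I_{\max}+\alpha G,$$
which is (7). ∎

### B. System Identification

Let $\mathcal F_t$ be generated by all random draws of the algorithm and by the noises $e_{i,t'}$ with $t'<t$.

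**Lemma 6** (from [12, Theorem 2]). *With probability at least $1-\delta'$, all estimates (3) computed during the run satisfy*
$$\|(\Theta-\hat\Theta)V^{1/2}\|\le2W\sqrt{d_1\big(\log\det V+2\log(d_1/\delta')\big)}+\|\Theta\|_F .$$

*Proof.* The cited theorem concerns scalar ridge regression with predictable regressors and conditionally $\varsigma$-sub-Gaussian noise. It states that, with probability $1-\delta''$ and at all times,
$$\|V^{1/2}(\hat\theta-\theta)\|\le\varsigma\sqrt{\log\det V+2\log(1/\delta'')}+\|\theta\|.$$
In (2), $\psi_t$ is $\mathcal F_t$-measurable. Each noise coordinate is independent of $\mathcal F_t$, symmetric, and bounded by $2W$. Apply the theorem to each row with $\varsigma=2W$ and $\delta''=\delta'/d_1$, treating unused rounds as zero regressors. The resulting bound on the Frobenius norm implies the claim. ∎

Set $\rho=1-\gamma/4$ and $\epsilon=\gamma^2/(256\kappa^6)$. Let $H\ge q+1$ be the least integer with
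$$\rho^{H-1}\le\frac{\gamma}{4\kappa^4d_2(q+1)T}.$$
Given $a$, put $R=3\kappa^3a/\gamma$ and
$$\beta=2W\sqrt{d_1\big(d\log(1+4R^2T)+2\log(4d_1/\delta)\big)}+3\kappa^2\sqrt{d_1}.$$
Choose $a$ so that
$$a\ge16W\kappa^3d_2(q+1)/\gamma\qquad\text{and}\qquad a\ge2\sqrt\kappa\,\beta/\epsilon .$$
Since $\beta$ grows only as $\sqrt{\log a}$, we can take $a\le C$.

**Lemma 7.** *With probability at least $1-\delta/4$, we have $\|v_{i,t}\|\le a$ and $\|z_{i,t}\|\le R$ for all $i,t$. On the same event, in every epoch the error $E=\Theta-\hat\Theta$ satisfies $\|EV^{1/2}\|\le\beta$ and $\|E\|\le\epsilon$.*

*Proof.* Form a matrix whose columns are the $\psi_t$ from each impulse round and the $q$ rounds after it. It has $d_2(q+1)$ columns. Up to their order, it equals $a\,\mathrm{diag}(C_q,I)$ plus an error, where $C_q$ is built from $(A-BK,B)$.

In each column, noise contributes at most $2W\kappa^2/\gamma$ to the error, and earlier impulses contribute at most $a\kappa^3\rho^{H-1}/\gamma$. By the choices of $a$ and $H$, the error matrix has norm at most $a/(2\sqrt\kappa)$. Strong controllability then gives $V\succeq a^2I/(4\kappa)$ in every epoch.

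Work on the event of Lemma 6 with $\delta'=\delta/4$, and note that $\|\Theta\|_F\le3\kappa^2\sqrt{d_1}$. Suppose the bounds on $v$ and $z$ hold before round $t$. If $t$ precedes the first epoch, then $\|v_{i,t}\|\le a$ by construction. Otherwise the current estimate has $\log\det V\le d\log(1+4R^2T)$. Hence $\|EV^{1/2}\|\le\beta$ and $\|E\|\le2\sqrt\kappa\beta/a\le\epsilon$. Since $r_{i,t'}=w_{t'-1}+e_{i,t'-1}+Ez_{i,t'-1}$,
$$\|v_{i,t}\|\le\frac{4\kappa^3}{\gamma}(2W+\epsilon R)\le a .$$
In both cases, strong stability gives $\|x_{i,t}\|\le\kappa^2(2W+\kappa a)/\gamma\le2\kappa^3a/\gamma$. Thus $\|z_{i,t}\|\le R$, which completes the induction. ∎

### C. Approximation by the Surrogate

Fix an epoch that starts in round $s$ and has $\|E\|\le\epsilon$. Let $\mathsf S$ be the unit delay. For a causal filter $\mathsf F=\sum_{l\ge0}F_l\mathsf S^l$, define the submultiplicative norm $\|\mathsf F\|_*=\sum_l\|F_l\|\rho^{-l}$. Regard $M$ as a filter and put
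$$\mathsf R=(I-\hat A\mathsf S)^{-1},\qquad \mathsf U=\begin{bmatrix}\mathsf R\hat B\mathsf S\\ I\end{bmatrix},\qquad \mathsf T_M=\begin{bmatrix}\mathsf R\\0\end{bmatrix}+\mathsf UM .$$

Definition 1 gives $\|\hat A^l\|\le\kappa^2(1-\gamma+\kappa^2\epsilon)^l\le\kappa^2(1-\gamma/2)^l$. Therefore
$$\|\mathsf R\|_*\le\frac{4\kappa^2}\gamma,\qquad \|M\|_*\le\frac{8\kappa^3}\gamma,\qquad\|\hat B\mathsf S\|_*\le2\kappa,\qquad \|\mathsf T_M\|_*\le\frac{76\kappa^6}{\gamma^2}.$$
It follows that $\|\mathsf T_ME\mathsf S\|_*\le1/2$, so $\mathsf N_M=(I-\mathsf T_ME\mathsf S)^{-1}$ has norm at most 2.

Let $\omega_{i,t}=w_{t-1}+e_{i,t-1}$, so that $r_i=\omega_i+E\mathsf Sz_i$. Define the *frozen trajectory* $z_i^M=\mathsf N_M\mathsf T_M\omega_i$. This is the trajectory that agent $i$'s true plant would have followed had it used $(\hat\Theta,M)$ from round 1. The definitions give
$$\hat z^M=\mathsf T_Mr_1,\qquad z_i^M=\mathsf T_M(\omega_i+E\mathsf Sz_i^M),\qquad z_i=\mathsf T_Mr_i+\mathsf U(v_i-Mr_i).\tag{9}$$

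On the event of Lemma 7, all these signals are bounded by $C$. Subtracting instances of (9) gives
$$\hat z^M-\hat z^{M'}=\mathsf U(M-M')r_1,\qquad z_i^M-z_i^{M'}=\mathsf N_M\mathsf U(M-M')(\omega_i+E\mathsf Sz_i^{M'}),$$
and hence
$$\|\hat z_t^M-\hat z_t^{M'}\|+\|z^M_{i,t}-z_{i,t}^{M'}\|\le C\sum_l\|M^{[l]}-M'^{[l]}\|.\tag{10}$$

These bounds do not involve $\alpha$. They supply a constant $G\le C$ for Lemma 5. They also supply a Lipschitz constant $1\le G_1\le C$ for $c_t$ on a ball containing all the signals.

Call a sequence in $\mathcal M$ *slow* if it obeys the movement bound of Lemma 5.

**Lemma 8.** *On the event of Lemma 7, the following hold for every agent $i$ and every slow sequence $P$, with sums over any initial segment of an epoch:*
$$\sum\|z_{i,t}-z_{i,t}^{M_{i,t}}\|+\sum\|z_{1,t}-\hat z_t^{\bar M_t}\|\le C\sqrt T,\tag{11}$$
$$\sum\|z_{1,t}^{P_t}-\hat z_t^{P_t}\|\le C_1\,\mathcal I(P)+C\sqrt T,\tag{12}$$
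$$\mathcal I(P)\le C\sum\|z_{1,t}^{P_t}-z_{1,t}^{\bar M_t}\|_{V^{-1}}+C\sqrt T.\tag{13}$$
*Here $1\le C_1\le C$, and $C_1$ does not depend on $\alpha$.*

*Proof.* Fix $t$, and put $M=M_{i,t}$ and $o=v_i-Mr_i$. By (9), $z_i-z_i^M=\mathsf N_M\mathsf Uo$. For $i=1$ we also have $z_1-\hat z^M=\mathsf Uo$. Now $\|o_{t'}\|\le C\eta(t-t')$ for $s\le t'\le t$, and $\|o_{t'}\|\le C$ for $t'<s$. Both differences at time $t$ are therefore at most $C\eta+C\rho^{t-s}$. Summing over $t$ and using $\eta T\le\sqrt T$ proves (11).

Subtracting the first two identities in (9) gives two expressions for the model error:
$$z_1^M-\hat z^M=\mathsf T_ME\mathsf S(z_1^M-z_1)=\mathsf N_M\mathsf T_ME\mathsf S(\hat z^M-z_1).\tag{14}$$
Use the second expression with $M=P_t$. Since $\|Ez\|\le\beta\|z\|_{V^{-1}}$,
$$\|z^{P_t}_{1,t}-\hat z_t^{P_t}\|\le\frac{152\kappa^6\beta}{\gamma^2}\sum_{l\ge1}\rho^{l-1}\|\hat z^{P_t}_{t-l}-z_{1,t-l}\|_{V^{-1}} .$$
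Recall that $V\succeq I$. When $t-l\ge s$, (10) lets us replace $P_t$ by $P_{t-l}$ at a cost of $C\eta l$. The terms with $t-l<s$ contribute at most $C\rho^{t-s}$. Summing over $t$ gives
$$\sum\|z^{P_t}_{1,t}-\hat z_t^{P_t}\|\le C_1\sum\|\hat z_t^{P_t}-z_{1,t}\|_{V^{-1}}+C\sqrt T,\qquad C_1=\frac{608\kappa^6\beta}{\gamma^3}.$$
By (11) and (4), the sum on the right is at most $\mathcal I(P)+C\sqrt T$. This proves (12).

The same argument applied to the first expression in (14) gives
$$\sum\|z^{P_t}_{1,t}-\hat z_t^{P_t}\|\le C_1\sum\|z_{1,t}^{P_t}-z_{1,t}\|_{V^{-1}}+C\sqrt T .$$
By (4) and the triangle inequality,
$$\frac{\mathcal I(P)}{\sqrt d}\le\sum\Big(\|\hat z_t^{P_t}-z_{1,t}^{P_t}\|+\|z_{1,t}^{P_t}-z_{1,t}\|_{V^{-1}}+\|z_{1,t}-\hat z_t^{\bar M_t}\|\Big).$$
These two bounds and (11) prove (13). ∎

The surrogate uses agent 1's noise. The next lemma passes to the noise of the other agents.

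**Lemma 9.** *With probability at least $1-\delta/4$, the following hold for every $j$ and every interval contained in an epoch with $\|E\|\le\epsilon$:*
$$\sum c_t(z_{j,t}^{M_{j,t}})\le\sum c_t(z_{1,t}^{M_{j,t}})+C\sqrt T,\tag{15}$$
$$\sum\|z_{1,t}^{M_{2,t}}-z_{1,t}^{\bar M_t}\|_{V^{-1}}\le3\sum\|z_{2,t}^{M_{2,t}}-z_{1,t}^{\bar M_t}\|_{V^{-1}}+C\sqrt T.\tag{16}$$

*Proof.* Truncate the filter $\mathsf N_M\mathsf T_M$ to lags below $H$. This changes each frozen signal by at most $C\rho^H\le C/T$. The truncated $z^M_{i,t}$ is a function of $\hat\Theta$, $M$ and the window $\mathbf e_i=(e_{i,t-H},\dots,e_{i,t-1})$. The function is the same for every $i$.

Because $\tau\ge H$, the values of $\hat\Theta$, $V$ and $M_{j,t}$ used in round $t$ are $\mathcal F_{t-H}$-measurable. Given $\mathcal F_{t-H}$, the windows are independent and identically distributed. The two truncated summands in (15) thus have equal conditional means.

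For (16), let $\mathbf e,\mathbf e',\mathbf e''$ be independent copies of a window. For any bounded functions $f,g$ and any norm,
$$\begin{aligned}\mathbb E\|f(\mathbf e)-g(\mathbf e)\|&\le\mathbb E\big[\|f(\mathbf e)-g(\mathbf e')\|+\|g(\mathbf e')-f(\mathbf e'')\|+\|f(\mathbf e'')-g(\mathbf e)\|\big]\\&=3\,\mathbb E\|f(\mathbf e')-g(\mathbf e)\| .\end{aligned}$$

For either inequality, let $X_t$ be the truncated left summand minus the truncated right summand, including the factor 3 in (16). Set $X_t=0$ before the first epoch and whenever $\|E\|>\epsilon$. Then $X_t$ is $\mathcal F_t$-measurable, $|X_t|\le C$, and $\mathbb E[X_t\mid\mathcal F_{t-H}]\le0$. Apply Azuma's inequality to each residue class modulo $H$. A union bound over residues, agents and at most $T^2$ intervals finishes the proof. ∎

### D. Individual Regret (Linear System)

*Proof of Theorem 1.* Set $\zeta=G_1C_1$, and take $\alpha$ from Lemma 5. Work on the events of Lemmas 7 and 9. If $\tau>T$, no epoch starts and the regret is at most $CT\le C\sqrt{\tau T}$. We may therefore assume $\tau\le T$.

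**The comparator.** Fix $K^*\in\mathcal K$ with $J_T(K^*)\le\inf_{\mathcal K}J_T+1$. Let $z^*$ be its trajectory under agent 1's noise. Changing one $e_{1,t}$ changes its total cost by at most $C$. By McDiarmid's inequality, with probability at least $1-\delta/4$,
$$\sum_{t=1}^Tc_t(z_t^*)\le J_T(K^*)+C\sqrt T.\tag{17}$$

In a given epoch, put $F=K-K^*$ and $\hat A_*=\hat A+\hat BF$. This matrix is within $3\kappa\epsilon$ of $A-BK^*$, so $\|\hat A_*^l\|\le\kappa^2(1-\gamma/2)^l$. The infinite filter $M^\infty=F(I-\hat A_*\mathsf S)^{-1}$ thus obeys the coefficient bounds that define $\mathcal M$. In particular, (9) and (10) apply to it.

Direct multiplication gives
$$\mathsf T_{M^\infty}=\begin{bmatrix}I\\F\end{bmatrix}(I-\hat A_*\mathsf S)^{-1}.$$
Hence $z_1^{M^\infty}$ is a trajectory of the true plant with $v=Fx$, so it equals $z^*$. Let $M^*\in\mathcal M$ be the truncation of $M^\infty$ to $H$ terms. By (10), $\|z_{1,t}^{M^*}-z_t^*\|\le C/T$.

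**Regret in one epoch.** The epoch ends at most $\tau$ rounds after its alarm, so $\mathcal I_{\max}\le h+C\tau$. Apply (11), (15), (12) and (6) in that order. For every agent $j$,
$$\sum c_t(z_{j,t})\le\sum f_t(M_{j,t})+C(\mathcal I_{\max}+\sqrt T)\le\sum f_t(\bar M_t)+C(h+\sqrt{\tau T}).$$
Applying (12) to the constant sequence $M^*$ gives
$$\sum c_t(z_t^*)\ge\sum f_t(M^*)-\zeta\,\mathcal I(M^*)-C\sqrt T .$$
Subtracting and using (7), we obtain
$$\sum[c_t(z_{j,t})-c_t(z_t^*)]\le C(h+\sqrt{\tau T}).\tag{18}$$

**Number of epochs.** Call an epoch *successful* if it has an alarm and the alarm index equals the drawn index $k$. In such an epoch, sum from its start to its alarm. By (13), (16) and (11),
$$h\le\mathcal I(P^k)\le C_2\Big(\sum\|\psi_t\|_{V^{-1}}+\sqrt T\Big),$$
where $C_2\le C$ does not depend on $h$. Set $h=2C_2\sqrt T$. Then $\sum\|\psi_t\|_{V^{-1}}\ge\sqrt T$, so $\sum\|\psi_t\|^2_{V^{-1}}\ge1$ by Cauchy–Schwarz.

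Since $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$, a successful epoch at least doubles $\det V$. There are thus at most $N_0=d\log_2(1+4R^2T)$ successful epochs.

Within an epoch, neither Algorithm 1 nor agent 1's trajectory depends on that epoch's draw. Given all the noise and the earlier draws, the alarm index is therefore fixed, while the new draw is uniform. Assign alarm index 1 to epochs that have no alarm or never start. The indicators that the two indices agree are then independent Bernoulli$(1/n)$ variables. This statement is unconditional and does not use the events of Lemmas 7 and 9.

By the Chernoff bound, with probability at least $1-\delta/4$, more than $N_0$ of the first
$$N_1=\lceil2n(N_0+1)+8n\log(4/\delta)\rceil$$
indicators equal one. On the intersection of our four events, fewer than $N_1$ epochs have an alarm. So there are at most $N_1\le C$ epochs.

**Total.** The rounds before the first epoch contribute at most $C\tau$. Sum (18) over the epochs and use (17). Since $\tau\le C\Delta$, the regret is at most $C\sqrt{\Delta T}$.

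Each round uses matrix operations of polynomial size and $n+1$ subgradient queries per agent. Projection onto $\Xi_0$ clips singular values. Projection onto $\Xi_k$ for $k\ge1$ also minimizes a piecewise quadratic function of the scalar $\lambda$. The running time is therefore polynomial. ∎

*Proof of Proposition 2.* Take $A=0$, $B=1$, $w_t=1$ and no private noise, with $K=0$, $\kappa=q=1$ and $\gamma=1/2$. The gains $0$ and $-1/2$ belong to $\mathcal K$. They produce $u_t=0$ and $u_t=1-2^{1-t}$, respectively.

Let $b=\lfloor m/2\rfloor\ge\Delta/2$. Let $\chi_t\in\{0,1\}$ be constant on blocks of $b$ rounds, with independent fair values across blocks. Give the cost $|u-\chi_t|$ to the agents at distance at least $b$ from the end agent, and give zero cost to the others. At least half the agents have the nonzero cost.

The end agent cannot learn a block's value before that block ends. Clipping its input to $[0,1]$ can only lower its cost, and the clipped input has $\mathbb E|u_t-\chi_t|=1/2$. The better of the two comparators has
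$$\sum_t|u_t-\chi_t|\le \frac T2-\Big|\sum_t\big(\chi_t-\tfrac12\big)\Big|+2 .$$
Khintchine's inequality gives $\mathbb E|\sum_t(\chi_t-\frac12)|\ge\sqrt{bT}/4$. The expected clipped regret is thus at least $\sqrt{\Delta T}/12-2$. Clipped regret is at most $T$, so an event of probability $1/T$ contributes at most 1 to this expectation. ∎

### E. Individual Regret (Nonlinear System)

We now use the notation of Section V. Let $f_t(\pi)=\mathbb E\,c_t(x_t^\pi,u_t^\pi)$, and let $F(\pi)$ be its sum over the active rounds of the current episode. Each agent holds every policy for at least $\tau\ge\Lambda$ rounds before switching, so Assumption 4(c) applies.

**Lemma 10.** *Suppose a trajectory allowed by Assumption 4(c) follows $\pi$ on an interval $I$ of at most $L$ rounds, at total cost $Z$. Conditionally on the history at the start of $I$,*
$$\Big|\mathbb EZ-\sum_{t\in I}f_t(\pi)\Big|\le\tau,\qquad \mathbb E\Big(Z-\sum_{t\in I}f_t(\pi)\Big)^2\le3\tau L .$$

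*Proof.* Couple the trajectory with the benchmark trajectory of $\pi$ by giving both the same noise on $I$. Their initial states differ by at most $2\Lambda$. By Assumption 4(a) and (b), their costs differ by at most $2\Lambda^3\le\tau$. This is the first claim.

Let $X_t\in[-1,1]$ be the cost in round $t$ minus $f_t(\pi)$. The first claim, applied from round $t+1$, gives $|\mathbb E[X_t\sum_{t'>t}X_{t'}]|\le\tau$. Hence $\mathbb E(\sum X_t)^2\le L+2\tau L$. ∎

**Lemma 11.** *Given the history before an episode, the expected cost of any agent over the active rounds is at most*
$$\mathbb E_\mu F-\frac{\mathrm{Var}_\mu F}{4L}+4\tau .$$

*Proof.* Number the active rounds $1,\dots,L$, and condition on the agent's policies $\pi,\pi'$. Let $Z_k$ be the cost of the first $k$ rounds if the agent never switches, with $Z_k=0$ for $k\le0$. The agent has switched by round $k$ exactly when $Z_{k-\tau}>U$. This has probability $\mathbb EZ_{k-\tau}/(2L)$.

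Put $A_k(\pi)=\sum_{l<k}f_l(\pi)+\frac12f_k(\pi)$ and $y_k=f_k(\pi)-f_k(\pi')$. Lemma 10 gives $|\mathbb EZ_{k-\tau}-A_k(\pi)|\le2\tau$.

The actual cost equals $Z_L$, minus the cost of $\pi$ from the switching round onward, plus the cost of $\pi'$ from that round onward. The switching round is determined by $U$ and the past, so Lemma 10 applies to each of the three terms. The expected cost is thus at most
$$F(\pi)-\sum_k\frac{\mathbb EZ_{k-\tau}}{2L}y_k+3\tau\le F(\pi)-\frac1{2L}\sum_kA_k(\pi)y_k+4\tau .$$

The pair $(\pi,\pi')$ is exchangeable. Averaging $\sum_kA_k(\pi)y_k$ with its value for the swapped pair gives
$$\frac12\sum_k\Big(\sum_{l<k}y_l+\frac{y_k}2\Big)y_k=\frac14\big(F(\pi)-F(\pi')\big)^2 .$$
The expectation of this quantity is $\frac12\mathrm{Var}_\mu F$. ∎

For a clean episode, let $Z(\pi)$ be the cost agent 1 would have paid over the active rounds by following $\pi$ from $x_{1,s}$ with its actual noise. Define
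$$\mathcal W=\min\Big\{L,\ 2\Lambda^2\beta\sum_t\|\psi_t\|_{V^{-1}}\Big\},$$
where the sum is over the active rounds. Write $\mathbb E'$ for expectation given the earlier history and given that the episode is clean.

**Lemma 12.** *If $\Theta\in\mathcal C$, then $0\le Z(\pi)-\tilde F(\pi)\le L$ for every $\pi$, and $\mathbb E'\,\mathbb E_\mu(Z-\tilde F)\le2\,\mathbb E'\mathcal W$.*

*Proof.* For $j=1,2$, let $\varphi^\pi_{j,t}$ be the feature vector that agent $j$ would have produced by following $\pi$ from $x_{j,s}$ with its actual noise. No agent switches in a clean episode, so $\psi_t=\varphi_{2,t}^{\pi_2}-\varphi_{1,t}^{\pi_1}$.

The simulation with $\Theta'=\Theta$ reproduces agent 1's hypothetical trajectory under $\pi$. Hence $\tilde F(\pi)\le Z(\pi)$.

For general $\Theta'\in\mathcal C$, both the simulation and that trajectory solve the recursion in Assumption 4(b) from $x_{1,s}$. Their additive inputs differ by $(\Theta-\Theta')(\varphi_{1,t}^\pi-\varphi_{1,t}^{\pi_1})$. Since $\|(\Theta-\Theta')V^{1/2}\|\le2\beta$,
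$$Z(\pi)-\tilde F(\pi)\le\min\Big\{L,\ 2\Lambda^2\beta\sum_t\|\varphi_{1,t}^\pi-\varphi_{1,t}^{\pi_1}\|_{V^{-1}}\Big\}.$$

Insert $\varphi_{2,t}^{\pi_2}$ by the triangle inequality. The right side is then at most $\mathcal W$ plus the expression for $\mathcal W$ with $\pi$ in place of $\pi_1$. For an independent $\pi\sim\mu$, these two terms have the same law. ∎

*Proof of Theorem 3.* The regret is at most $T$, so we may assume $T\ge\tau(\log N+\Gamma)$. Let $\pi^*$ minimize $J_T$, and put $\eta=1/(12L)$. For each complete episode, define
$$D=\mathbb E_\mu F-F(\pi^*)-\frac{\mathrm{Var}_\mu F}{4L}.$$
For each clean complete episode, also define
$$\tilde D=\mathbb E_\mu\tilde F-\tilde F(\pi^*)-\eta\,\mathrm{Var}_\mu\tilde F .$$
There are at most $T/L$ complete episodes. Lemma 11, together with the waiting rounds and the last incomplete episode, gives
$$\mathbb E\,\mathrm{Regret}_T^j\le\mathbb E\sum D+\frac{5\tau T}{L}+L+\tau.\tag{19}$$

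**Exponential weights.** Since $e^x\le1+x+x^2$ for $|x|\le1$, a clean episode changes $\log\mu(\pi^*)$ by at least $\eta\tilde D$. Hence
$$\sum_{\rm clean}\tilde D\le12L\log N.\tag{20}$$

**Comparing $D$ and $\tilde D$.** Suppose $\Theta\in\mathcal C$, and write $\tilde F=F+(Z-F)-(Z-\tilde F)$. Lemmas 10 and 12 give
$$\mathbb E'\,\mathbb E_\mu\tilde F\ge\mathbb E_\mu F-\tau-2\mathbb E'\mathcal W,\qquad \mathbb E'\tilde F(\pi^*)\le F(\pi^*)+\tau,$$
$$\mathbb E'\,\mathrm{Var}_\mu\tilde F\le3\,\mathrm{Var}_\mu F+9\tau L+6L\,\mathbb E'\mathcal W .$$
Because $3\eta=1/(4L)$, the variance terms cancel, and
$$D\le\mathbb E'[\tilde D+3\mathcal W]+3\tau .$$

If $\Theta\notin\mathcal C$, we still have $D\le\mathbb E'\tilde D+3L$. By Lemma 6 with $\delta'=1/T$, this case has probability at most $1/T$. Each episode is clean with probability $1/2$, independently of the past. Using (20), we conclude that
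$$\mathbb E\sum D\le24L\log N+6\,\mathbb E\sum_{\rm clean}\mathcal W+\frac{3\tau T}L+3.\tag{21}$$

**Summing the model errors.** For a clean episode, let $\nu=\min\{1,\sum_t\|\psi_t\|_{V^{-1}}^2\}$. The episode multiplies $\det V$ by at least $1+\nu$, so $\sum_{\rm clean}\nu\le2\Gamma$. If $\nu=1$, then $\mathcal W\le L\nu$. If $\nu<1$, Cauchy–Schwarz gives $\mathcal W\le2\Lambda^2\beta\sqrt{L\nu}$. Thus
$$\sum_{\rm clean}\mathcal W\le2L\Gamma+2\Lambda^2\beta\sqrt{2T\Gamma}.$$

Substituting into (21) and (19),
$$\mathbb E\,\mathrm{Regret}_T^j=O\Big(L(\log N+\Gamma)+\frac{\tau T}L+\tau+\Lambda^2\beta\sqrt{T\Gamma}\Big).$$
The stated choices of $L$ and $\beta$ give the theorem. ∎
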